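\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Optimal Order of the Window Increment for Convergence of a Class of TCP Fluid Models with Small Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fluid model of TCP with small drop-tail buffers of size $B$, a window increment below $\pi/(2B)$ per acknowledgment is known to give local stability for all topologies and delays. We find the order of the increment that gives convergence from large perturbations. We consider sources with a nonincreasing increment, multiplicative decrease and a mild regularity property, and links whose prices have elasticity at most $B$. If the increments are at most $c\log\log B/(B\log B)$, where $c$ is an absolute constant and $B\ge16$, then every solution of the additive-loss model converges to equilibrium, for all topologies and heterogeneous delays. With product-form losses, the same holds for every solution whose decrement per loss eventually stays at or above $1/8$ of a packet. In that model, the link assumption covers the $M/M/1/B$ drop probability at all loads, and its power-law approximation up to drop probability $1/2$. The order is optimal in both models: for every large $B$ we construct a network in this class that has increments at most $C\log\log B/(B\log B)$ and a nonconstant periodic solution. Hence no fixed fraction of the local bound guarantees convergence.
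\end{abstract}

\section{Introduction}
The Transmission Control Protocol (TCP) adjusts the window of each source using loss feedback that arrives one round-trip time (RTT) late. Fluid models \cite{Misra,Part2} describe this loop by delay differential equations, and their stability limits how fast a window may grow. A source knows neither the topology nor the delays of the other users, so a useful limit must not depend on them. Arrivals, departures and route changes move a network far from equilibrium, so the limit should also cover large perturbations.

Without delays, global stability of primal congestion control was proved in \cite{KMT}. Decentralized conditions for local stability with delays were developed in \cite{JT,Massoulie,Vinnicombe}. Prabhakar and Raina \cite{PR} applied the method of \cite{Vinnicombe} to a generalized TCP in which source $j$ adds $i_j(w_j)$ to its window $w_j$ on each acknowledgment. For the small buffer model of \cite{RW}, their main result is that
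\begin{equation}\label{local}
i_j(w_j)<\frac{\pi}{2B}\qquad\text{for all }j,
\end{equation}
at equilibrium, gives local stability with any number of bottleneck links, any delays and a mix of TCP variants. Loss of local stability can produce limit cycles \cite{GJR}, but \eqref{local} says nothing about solutions that start far from equilibrium.

Global results with delays are more limited. A single link is treated in \cite{DS}. The delay-independent conditions of \cite{YDS,RLA} allow general networks. For power laws, however, they require the exponent of the link price to be smaller than that of the marginal utility, which excludes realistic buffer sizes for the usual TCP variants. Delay-dependent Lyapunov conditions for primal schemes are given in \cite{PP}. We know of no published work that determines how the increment must scale with $B$ for convergence on all networks.

We determine this scale for the class of sources and links defined by (A1) and (A2) below. The class includes TCP Reno, Compound TCP \cite{Compound} and Scalable TCP \cite{Scalable}. The scale is
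\begin{equation}
\kappa_B=\frac{\log\log B}{B\log B},\qquad B\ge16.
\end{equation}
Theorem \ref{thm:main} shows that a solution converges to equilibrium, from any positive initial data, if eventually $i_j(w_j(t))\le c\kappa_B$ for all $j$. Nothing more is needed in the additive-loss model. In the product-form model of \cite{PR}, the decrement per loss must also eventually be at least $1/8$, which for the three variants holds at every window of one packet or more. Theorem \ref{thm:cycle} shows, for large $B$, that the conclusion fails in both models if $c$ is replaced by a large constant. Our condition is therefore stricter than \eqref{local} by a factor of order $\log B/\log\log B$, and this factor cannot be avoided. It is caused by the heterogeneity of the delays: with equal RTTs, any fixed bound below $1/(2eB)$ suffices (Theorem \ref{thm:equal}). We do not optimize constants, and we do not treat intermediate buffers.

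The convergence proof compares a solution with its own time shifts, as in the multiplier method of Zames and Falb \cite{ZF}. Power-law weights on such comparisons are used by Ghosh \cite{Ghosh} to handle unequal speeds in best-response dynamics. Our main additional difficulty is that loss rates can have tall, short spikes. The counterexample follows the idea that the failure of all multipliers can be turned into a periodic orbit \cite{SC,KS}; games are also built around a prescribed orbit in \cite{Ghosh}. Here the orbit has to be realized by TCP sources and drop-tail links.

Section II gives the models, and Section III derives inequalities valid on any topology. Sections IV and V prove convergence for comparable and for arbitrary delays. Section VI constructs the periodic solution. Section VII draws design guidelines, and Section VIII concludes.

\section{Models}
There are finitely many sources $j$ and links $l$, and every link is used. Source $j$ has a nonempty set of links $R_j$ as its route, an RTT $T_j>0$, and forward delays $T_{jl}\in[0,T_j]$. It adds $i_j(w_j)$ to its window per acknowledgment and subtracts $d_j(w_j)$ per loss. Link $l$ has drop probability $p_l(y_l)$ at the load
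\[
y_l(t)=\sum_{j:\,l\in R_j}\frac{w_j(t-T_{jl})}{T_j}.
\]
The \emph{product model}, used in \cite{PR}, is
\begin{equation}\label{product}
\begin{aligned}
T_j\dot w_j(t)&=w_j(t-T_j)\big[i_j(w_j(t))(1-q_j(t))-d_j(w_j(t))q_j(t)\big],\\
q_j(t)&=1-\prod_{l\in R_j}\big(1-p_l(y_l(t-T_j+T_{jl}))\big).
\end{aligned}
\end{equation}
The \emph{additive model} is its customary low-loss form. The factor $1-q_j$ is omitted, and $q_j$ is the sum of the same delayed terms $p_l$. Initial data are positive and continuous.

We treat the two models together. Put
\[
f_l=-\log(1-p_l),\quad \varphi(s)=e^s-1\quad\text{(product)},\qquad
f_l=p_l,\quad\varphi(s)=s\quad\text{(additive)}.
\]
We call $f_l$ the price of link $l$. Let $\lambda_j(t)=\sum_{l\in R_j}f_l(y_l(t+T_{jl}))$ and $\Lambda_j=\varphi^{-1}(i_j/d_j)$. With $W_j(t)=w_j(t+T_j)$, both models read
\begin{equation}\label{unified}
T_j\dot W_j=w_j\,d_j(W_j)\,\varphi\big(\Lambda_j(W_j)-\lambda_j\big).
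\end{equation}
We use the following assumptions, in which $B\ge1$.
\begin{itemize}
\item[(A1)] The functions $i_j,d_j:(0,\infty)\to(0,\infty)$ are locally Lipschitz, $i_j$ is nonincreasing, $d_j$ is strictly increasing, and $w^3i_j(w)/d_j(w)$ is nondecreasing. For some $\beta_j>0$, we have $\beta_jw\le d_j(w)\le2\beta_jw$.
\item[(A2)] The price $f_l:(0,\infty)\to(0,\infty)$ is nondecreasing and has elasticity at most $B$, meaning that $f_l(y)/y^B$ is nonincreasing.
\end{itemize}
Under (A1), $\Lambda_j$ decreases strictly from $\infty$ to $0$.

Consider a link with capacity $C_l$ and buffer size $B_l\le B$. In the additive model, (A2) holds for the small buffer law $p_l=(y/C_l)^{B_l}$ of \cite{RW,PR}. In the product model, it holds for the exact $M/M/1/B_l$ drop probability. It also holds there for $\min\{(y/C_l)^{B_l},1/2\}$, with $2B$ in place of $B$. Our convergence results thus apply, with $2B$, to those solutions of the product model with power-law links that eventually keep all $p_l\le1/2$. These facts are checked in the Appendix.

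\section{Networks with an Arbitrary Number of Bottleneck Links}
In Sections III--V we assume (A1) and (A2) and fix a solution.

\subsection{Boundedness and notation}
Choose $w_0$ above the initial data of source $j$, such that $f_l(w_0/T_j)>\Lambda_j(w_0)$ for some $l\in R_j$. Since $\lambda_j(t)\ge f_l(w_j(t)/T_j)$, we have $\dot w_j(t)<0$ whenever $w_j(t)$ and $w_j(t-T_j)$ are both at least $w_0$. Hence $T_j\dot w_j\le i_j(w_0)w_0$ whenever $w_j\ge w_0$. If $w_j(t)>(1+i_j(w_0))w_0$, it follows that $w_j(t-T_j)>w_0$, and so $\dot w_j(t)<0$. Thus windows and prices are bounded above. Since $\Lambda_j(0+)=\infty$, the windows are also bounded away from zero, and the solution exists for all positive times.

Move the time origin so that any hypothesis made for large $t$ holds for $t\ge0$. Replace $w_j$ by $w_j(0)$ on $t<0$, and redefine $y_l,\lambda_j$ accordingly. These functions are now Lipschitz on $\mathbb R$, bounded, and bounded away from zero. Equation \eqref{unified} holds for large $t$, and all pointwise statements below are meant for large $t$.

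We write $\av F$ for the integral of $F$ over a time interval $[0,\tau]$. Constants in $O(\cdot)$ may depend on the network and the solution, but not on $\tau$. The letters $c,C$ denote positive absolute constants whose values may change. We put $x^{\pm}=\max(\pm x,0)$.

When working with one source, we drop its index, measure time in units of $T_j$, and multiply its window by $\beta_j$. The interval of integration becomes $[0,\tau/T_j]$, and $w\le d(w)\le2w$. Let $\kappa$ be an upper bound for $i$ along the solution, and put
\[
W(t)=w(t+1),\qquad \xi=\lambda-\Lambda(W),\qquad v=\dot W/w=d(W)\varphi(-\xi).
\]
The function $\varphi(s)/s$ is positive and nondecreasing, and $-\xi\le\Lambda(W)$. Hence $v$ has the sign of $-\xi$, and
\begin{equation}\label{v}
|v|\le\kappa|\xi|/\Lambda(W),\qquad v\le\kappa.
\end{equation}

\subsection{Links}
For $a,a'>0$ define
\[
\Gamma(a,a')=\begin{cases}a\log(a/a')-a+a',&a\ge a',\\ (a-a')^2/(2a'),&a\le a'.\end{cases}
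\]
This is $a'$ times a convex function of $a/a'$, so it is subadditive in the pair $(a,a')$. Also $\Gamma(a,a')\ge(a-a')^2/(2\max(a,a'))\ge\frac12(\sqrt a-\sqrt{a'})^2$. For each source, in its own units, put
\begin{align*}
U(h)&=\av{\lambda(t)(w(t)-w(t-h))},\\
D(h)&=\av{w(t-h)\,\Gamma(\lambda(t),\lambda(t-h))},\\
H(h)&=\big\langle w(t-h)\big(\sqrt{\lambda(t)}-\sqrt{\lambda(t-h)}\big)^2\big\rangle\le2D(h).
\end{align*}
Let $\hat U(\sigma)=\int_0^\infty\sigma e^{-\sigma h}U(h)\,dh$, and define $\hat D$ in the same way.

\begin{lemma}\label{lem:link}
Uniformly in $\sigma>0$,
\[
\sum_j\beta_j^{-1}\big[\hat U_j(\sigma T_j)-B^{-1}\hat D_j(\sigma T_j)\big]\ge-O(1/\sigma).
\]
\end{lemma}
\begin{proof}
Let $f=f_l$ and $y,y'>0$. By (A2), $f(r)\le f(y')e^{B(r/y'-1)}$ for $r\ge y'$, and $f(r)\ge f(y')(1-B(1-r/y'))$ for $r\le y'$. The integral $\int_{y'}^y(f(y)-f(r))\,dr$ equals $\int_{y'}^\infty(f(y)-f(r))^+dr$ if $y\ge y'$, and $\int_0^{y'}(f(r)-f(y))^+dr$ otherwise. Inserting the two bounds gives
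\[
f(y)(y-y')-\frac{y'}{B}\Gamma(f(y),f(y'))\ge\int_{y'}^yf(r)\,dr.
\]
In the original units, take $y=y_l(t)$ and $y'=y_l(t-h)$, and integrate over $[0,\tau]$. The right side telescopes to $O(h)$.

On the left, expand the factors $y-y'$ and $y'$ as sums over sources, and shift the term of source $j$ by $T_{jl}$. The integrands are $O(h)$, so this costs $O(h)$. Summing over $l$ and using the subadditivity of $\Gamma$ along each route, we obtain
\[
\sum_j\beta_j^{-1}\big[U_j(h/T_j)-B^{-1}D_j(h/T_j)\big]\ge-O(h).
\]
Now integrate against $\sigma e^{-\sigma h}$.
\end{proof}

\subsection{Sources}
For each source define
\[
P_s(t)=\big(\lambda(t)-\Lambda(w(t-s))\big)\dot w(t-s),\qquad
\mathcal E=\av{w|\xi|\min(|v|,\kappa)}.
\]
Since $\Lambda(w)\dot w$ is the derivative of a bounded function,
\begin{equation}\label{UP}
\hat U(\sigma)=\int_0^\infty e^{-\sigma s}\av{P_s}\,ds+O(1/\sigma).
\end{equation}

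\begin{lemma}\label{lem:source}
For $s\ge0$,
\begin{align}
\av{P_s}&\le\kappa H(1+s)+O(1+s),\label{P1}\\
\av{P_s}&\le C\kappa H(1+s)-\tfrac14\mathcal E-\tfrac12\av{P_s^-}+O(1+s).\label{P2}
\end{align}
\end{lemma}
\begin{proof}
Evaluate $w,\lambda,\xi,v$ and $\Lambda=\Lambda(W)$ at time $t-s-1$, and put $\lambda'=\lambda(t)$. Then $P_s(t)=wP$, where $P=(\lambda'-\Lambda)v$. Let $Z=(\sqrt{\lambda'}-\sqrt\lambda)^2$ and $E=|\xi|\min(|v|,\kappa)$.

If $P>0$, then \eqref{v} gives
\[
P\le\kappa\frac{(\lambda'-\Lambda)(\Lambda-\lambda)}{\Lambda}
=\kappa\Big(\lambda+\lambda'-\Lambda-\frac{\lambda\lambda'}{\Lambda}\Big)\le\kappa Z.
\]
So $P^+\le\kappa Z$, which yields \eqref{P1}.

If $|\lambda'-\lambda|\le|\xi|/2$, then $E\le2P^-$. Otherwise $Z\ge c\xi^2/\max(\lambda,\Lambda)$, while \eqref{v} gives $E\le2\kappa\xi^2/\max(\lambda,\Lambda)$. In both cases $E\le2P^-+C\kappa Z$. Hence $P=P^+-P^-\le C\kappa Z-E/4-P^-/2$, which yields \eqref{P2}.
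\end{proof}

\begin{lemma}\label{lem:conv}
If $\mathcal E_j=O(1)$ for all $j$, the solution converges to an equilibrium, and this equilibrium is unique.
\end{lemma}
\begin{proof}
The integrand of $\mathcal E_j$ is nonnegative, Lipschitz and integrable, so it tends to zero. Therefore $\xi_j\to0$ and $\dot w_j\to0$. Every limit point of the window vector then satisfies the equilibrium equations $\Lambda_j(w_j)=\sum_{l\in R_j}f_l(y_l)$. For two equilibria $w,w'$, in the original units,
\[
\sum_j\frac{w_j-w_j'}{T_j}\big(\Lambda_j(w_j)-\Lambda_j(w'_j)\big)=\sum_l(y_l-y_l')\big(f_l(y_l)-f_l(y'_l)\big)\ge0.
\]
Each $\Lambda_j$ is strictly decreasing, so $w=w'$.
\end{proof}

\section{Case 1: Comparable Round-Trip Delays}
Suppose that, for some $\sigma>0$, the increment bounds of the sources satisfy
\begin{equation}\label{comparable}
\kappa_j<\frac{\sigma T_je^{-\sigma T_j}}{2B}\qquad\text{for all }j.
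\end{equation}
By \eqref{UP}, \eqref{P1} and $H\le2D$,
\[
\hat U_j(\sigma T_j)\le\frac{2\kappa_je^{\sigma T_j}}{\sigma T_j}\hat D_j(\sigma T_j)+O(1).
\]
The coefficient is less than $1/B$. Lemma \ref{lem:link} therefore shows that all $\hat D_j(\sigma T_j)$ are $O(1)$. So all $\hat U_j(\sigma T_j)$ are bounded above, and by Lemma \ref{lem:link} they are also bounded below. Using \eqref{P2} in \eqref{UP} now gives $\mathcal E_j=O(1)$. Lemma \ref{lem:conv} yields the following result.

\begin{theorem}\label{thm:equal}
Assume (A1) and (A2), in either model. A solution converges to the unique equilibrium if eventually $i_j(w_j(t))\le\kappa_j$ for all $j$, where \eqref{comparable} holds for some $\sigma>0$. With equal RTTs, it suffices that $\kappa_j<1/(2eB)$.
\end{theorem}

\section{Case 2: Arbitrary Round-Trip Delays}
No single $\sigma$ suits RTTs of all sizes. We therefore integrate Lemma \ref{lem:link} against $\sigma^{-\epsilon}d\sigma$, a weight that a change of time unit alters only by a constant factor.

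Throughout this section, all increments along the solution are at most $\kappa$. In the product model we also assume that all decrements are at least $1/8$, so that $w\ge1/16$ in normalized units. We use parameters $\epsilon$ and $Q$ with
\[
0<\epsilon\le1/4,\qquad Q\ge100,\qquad Q\kappa\le1/100.
\]
The constants $c,C$ do not depend on these parameters.

Fix a source. On the interval of values taken by $w$ we have $i/(2d)\le\Lambda\le i/d$, because $i/d\le1$ in the product model. Also, (A1) gives $|\Lambda'(r)|\le3i(r)/(rd(r))$ almost everywhere. Hence, for $r\le r'$ in this interval,
\begin{equation}\label{Lam}
r\Lambda(r)\le\kappa,\qquad r'\Lambda(r')\le4r\Lambda(r),\qquad
\Lambda(r)-\Lambda(r')\le3\kappa\Big(\frac1r-\frac1{r'}\Big).
\end{equation}

\subsection{Time scales shorter than an RTT}
Put
\[
\mathcal F=\int_0^1\av{P_s^-}\,ds,\qquad
\mathcal D=\int_1^\infty\sigma^{-\epsilon}\hat D(\sigma)\,d\sigma\ge\int_0^\infty\frac{e^{-h}}hD(h)\,dh.
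\]

\begin{lemma}\label{lem:short}
We have
\[
\int_1^\infty\sigma^{-\epsilon}\hat U(\sigma)\,d\sigma\le\frac{C\kappa}\epsilon\mathcal D-\frac{\mathcal E}{4\epsilon}-c\mathcal F+O(1).
\]
\end{lemma}
\begin{proof}
The kernel $K(s)=\int_1^\infty\sigma^{-\epsilon}e^{-\sigma s}d\sigma$ has total mass $1/\epsilon$. It is at most $e^{-s}/s$, and it is at least $c$ on $(0,1]$. By \eqref{UP} and \eqref{P2}, it suffices to show that $\int_0^\infty K(s)H(1+s)\,ds\le C\mathcal D/\epsilon+O(1)$. The part $s\ge1$ is at most $C\mathcal D$.

For the rest, $\dot w(t)\le\kappa w(t-1)$ gives $w(t)\le w(t-a)+\kappa\int_{t-2}^{t-1}w$ for $0\le a\le1$. Averaging over $a$ gives $w(t)\le\int_0^2w(t-a)\,da$. Apply this to the weight $w(t-h)$ in $H(h)$, and use the triangle inequality through $\sqrt{\lambda(t-h-a)}$. For $h\le2$ we get
\[
H(h)\le2\int_0^2\big(H(h+a)+H(a)\big)da+O(1)\le C\mathcal D+O(1).\qedhere
\]
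\end{proof}

\subsection{Spikes in the loss rate}
Put $\ell=w\lambda$, and call $t$ a \emph{spike time} if $\ell(t)\ge Q\kappa$. A spike either follows much lower prices or finds the window already falling. The next lemma quantifies both cases.

\begin{lemma}\label{lem:spike}
Let $t$ be a spike time, and let $r=\min(\ell(t),1)/\kappa$, so that $r\ge Q$. At least one of the following holds:
\[
\int_0^3w(t-h)\Gamma(\lambda(t),\lambda(t-h))\,dh\ge c\,\ell(t)\log r,
\qquad
\int_0^1P_s^-(t)\,ds\ge c\,\kappa\,\ell(t)\sqrt r.
\]
\end{lemma}
\begin{proof}
Write $w_0=w(t)$ and $\lambda_0=\lambda(t)$. Call a time $a$ \emph{low} if $\lambda(a)<\lambda_0/\sqrt r$. At a low time, $\Gamma(\lambda_0,\lambda(a))\ge\frac14\lambda_0\log r$. So the first inequality holds if the integral of $w$ over the low times in $[t-3,t]$ is at least $w_0/4$. Assume that it is smaller.

Let $a\in[t-2,t]$ satisfy $w(a)\ge w_0/2$. By \eqref{Lam},
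\[
\Lambda(w(a))\le2\lambda_0/r\le\lambda_0/(2\sqrt r).
\]
Hence $\dot w(a)>0$ only if $a-1$ is low, and then $\dot w(a)\le\kappa w(a-1)$. The total increase of $w$ at such times $a$ is at most $\kappa w_0/4$. As $w(t)=w_0$, this forces $w\ge w_0/2$ on all of $[t-2,t]$.

It follows that the low times in $[t-2,t-1]$ have measure at most $1/2$. If $a\in[t-1,t]$ and $a-1$ is not low, then $\xi(a-1)\ge\lambda_0/(2\sqrt r)$. Since $w_0\lambda_0\ge\kappa r$, this gives
\[
-\dot w(a)=w(a-1)\,d(w(a))\,|\varphi(-\xi(a-1))|\ge cw_0\kappa\sqrt r.
\]
In the product model we used $1-e^{-\xi}\ge\frac12\min(\xi,1)$, $d\ge1/8$ and $\kappa\sqrt r\le1$. Finally, $\lambda_0-\Lambda(w(a))\ge\lambda_0/2$, and the second inequality follows.
\end{proof}

\subsection{Time scales longer than an RTT}
Define
\[
\rho=\begin{cases}\ell&\text{at spike times},\\ \min(w,W)|\xi|&\text{otherwise},\end{cases}
\qquad \Delta=\min\big(1,|\log(W/w)|\big).
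\]
The definition and \eqref{Lam} give
\begin{equation}\label{rho1}
\ell\le\rho+Q\kappa,\qquad\text{and}\qquad w|\xi|\le3\rho\ \text{ if }W\ge w/3.
\end{equation}
Outside spike times, $\rho\le Q\kappa$ and $|v|\ge W|\xi|/2\ge\rho/2$. In the product model the second bound uses $\xi\le\lambda\le16Q\kappa\le1$. Hence
\begin{equation}\label{rho2}
\rho^2\le Q\,w|\xi|\min(|v|,\kappa)\qquad\text{outside spike times}.
\end{equation}
We also have
\begin{equation}\label{rho3}
\Delta(t)\le12\int_{t-2}^t\rho.
\end{equation}
To see this, we may assume that the integral is at most $1/4$. Since $(\log W)'=wv/W\ge-2\ell$, the first part of \eqref{rho1} gives $W\ge w/3$ on $[t-1,t]$. On that interval $|(\log W)'|\le4w|\xi|\le12\rho$, which proves \eqref{rho3}.

\begin{lemma}\label{lem:long}
Let $0<\sigma\le1$ and $b=\min(1,\kappa/\sigma)$. Then
\[
\hat U(\sigma)\le C\av{\rho\min(\rho,b)}+O(1),
\]
uniformly for $\sigma$ in compact subsets of $(0,1]$.
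\end{lemma}
\begin{proof}
Let $m(t)=\int_0^\infty\sigma e^{-\sigma h}w(t-h)\,dh$. Then $\dot m=\sigma(w-m)$ and $\hat U(\sigma)=\av{\lambda(w-m)}$. From $\dot w(t)\le\kappa w(t-1)$ we get, for large $t$,
\[
w-m\le\frac\kappa\sigma m(t-1)+O(e^{-\sigma t})\le\frac{3\kappa}\sigma m,\qquad
W-w\le\kappa\int_{t-1}^tw\le\frac{3\kappa}\sigma m.
\]
Put $\vartheta(s)=\max(1-s,-5b)$, $\theta=\vartheta(m/W)$ and $u=1-m/w$. Then
\begin{equation}\label{bounds}
u\le3b,\qquad|\theta|\le6b,\qquad\sigma|w-m|\le m,\qquad\kappa\le b.
\end{equation}
The function
\[
\Psi(W,m)=\int_m^W\frac{\vartheta(m/r)}{d(r)}\,dr-\frac1\sigma\int_1^m\Lambda(r)\,dr
\]
is bounded along the solution. Differentiating it gives
\[
X:=\lambda(w-m)+\dot\Psi=(\lambda-\Lambda(m)-J)(w-m)+w\theta\varphi(-\xi),
\qquad J=\sigma\int_m^{m/(1-\theta)}\frac{dr}{r\,d(r)}.
\]
Since $r\le d(r)\le2r$, the number $J$ lies between $\sigma\theta/(2m)$ and $\sigma\theta/m$. We claim that
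\begin{equation}\label{claim}
X\le C(\rho+\Delta)\min(\rho+\Delta,b).
\end{equation}

\emph{Suppose that $\Delta=1$.} By \eqref{Lam} and \eqref{bounds}, we have $\lambda(w-m)\le3b\ell$, $|J(w-m)|\le6b$ and $m\Lambda(m)\le b$. The remaining part of $X$ is $w(\theta\varphi(-\xi)-\Lambda(m))$. If $\theta\le0$, it is at most $5b\ell$, because $\varphi(-\xi)\ge-\lambda$. If $\theta>0$, it is nonpositive, because then $W>m$ and
\[
\theta\varphi(-\xi)\le\Big(1-\frac mW\Big)\frac{i(m)}W\le\frac{i(m)}{4m}\le\Lambda(m).
\]
So $X\le Cb(\ell+1)$, and \eqref{claim} follows from \eqref{rho1}.

\emph{Suppose that $\Delta<1$.} Then $w|\xi|\le3\rho$. In the product model, $0\le\varphi(-\xi)+\xi\le\min(\xi^2,|\xi|)$ and $w\ge1/16$. So in either model, replacing $\varphi(-\xi)$ by $-\xi$ changes $X$ by at most $C\rho\min(\rho,b)$. With $N=\Lambda(m)+J$, it remains to bound
\begin{align}
X'&=w\xi(u-\theta)+(\Lambda(W)-N)(w-m)\label{X1}\\
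&=\ell(u-\theta)+w\theta\Lambda(W)+N(m-w).\label{X2}
\end{align}
Let $\gamma=\min(\Delta,b)$. The map $s\mapsto\vartheta(e^s)$ is $6$-Lipschitz. Together with \eqref{bounds}, this gives $|\vartheta(m/w)-\theta|\le C\gamma$. If $m$ lies between $w$ and $W$, then $\vartheta(m/w)$ and $\theta$ have opposite signs, and so
\begin{equation}\label{between}
|\theta|\,|w-m|/m\le C\gamma\Delta.
\end{equation}
If it does not, then $J(w-m)\ge0$. In all cases, therefore,
\begin{equation}\label{two}
u-\theta\le C\gamma,\qquad-J(w-m)\le C\gamma\Delta.
\end{equation}

First let $\theta=1-m/W$, and use \eqref{X1}. The product $(\Lambda(W)-\Lambda(m))(w-m)$ is nonpositive unless $m$ lies between $w$ and $W$. In that case it is at most $C\gamma\Delta$, by \eqref{Lam} and \eqref{between}. If $\xi\ge0$, the first term of \eqref{X1} is at most $C\rho\gamma$. If $\xi<0$, then $w|\xi|\le3\min(\rho,\kappa)$ and $|u-\theta|=(m/W)|1-W/w|\le C\Delta$. With \eqref{two}, these bounds give \eqref{claim}.

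Next let $\theta=-5b$, so that $m>W$, and use \eqref{X2}. We have $N^+m\le4bW\Lambda(W)$. Indeed, if $\sigma\ge\kappa$, then $J\le-5\kappa/(2m)$ and so $N\le0$. If $\sigma<\kappa$, then $b=1$ and \eqref{Lam} applies. Now $N(m-w)$ is at most $N^+m$ if $w\le m$, and at most $-J(w-m)$ otherwise. Also $\ell\le3\rho+3W\Lambda(W)$, $w\ge(1-\Delta)W$ and $b\Delta\le\gamma$. Hence
\[
X'\le C(\rho+\Delta)\gamma+W\Lambda(W)(C\gamma-b).
\]
Since $C\gamma-b\le C^2\gamma^2/b$ and $W\Lambda(W)\le b$, the last term is at most $C^2\gamma^2$. This completes the proof of \eqref{claim}.

The function $s\min(s,b)$ is within a factor $2$ of the increasing convex function $bs^2/(s+b)$. So \eqref{rho3} and Jensen's inequality give $\av{\Delta\min(\Delta,b)}\le C\av{\rho\min(\rho,b)}+O(1)$. Integrating \eqref{claim} proves the lemma.
\end{proof}

\subsection{Sufficient condition for convergence}
We integrate Lemma \ref{lem:long} against $\sigma^{-\epsilon}$. Outside spike times, $\int_0^1\sigma^{-\epsilon}\rho\min(\rho,b)\,d\sigma\le2\rho^2$, and \eqref{rho2} applies. At a spike time, with $r$ as in Lemma \ref{lem:spike}, this integral equals
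\[
\kappa\ell\int_0^1\sigma^{-\epsilon}\min(r,1/\sigma)\,d\sigma\le2\kappa\ell\,r^\epsilon\log r.
\]
In the first case of Lemma \ref{lem:spike} we use $r^\epsilon\le\kappa^{-\epsilon}$. In the second we use $r^\epsilon\log r\le CQ^{-1/8}\sqrt r$. The spike times thus contribute at most $C\kappa^{1-\epsilon}\mathcal D+CQ^{-1/8}\mathcal F+O(1)$. Adding Lemma \ref{lem:short}, we find for each fixed $\sigma_0\in(0,1]$ that
\begin{equation}\label{total}
\begin{aligned}
\int_{\sigma_0}^\infty\sigma^{-\epsilon}\Big(\hat U-\frac{\hat D}B\Big)d\sigma
\le{}&\Big(CQ-\frac1{4\epsilon}\Big)\mathcal E+\big(CQ^{-1/8}-c\big)\mathcal F\\
&+\Big(\frac{C\kappa}\epsilon+C\kappa^{1-\epsilon}-\frac1B\Big)\mathcal D+O(1).
\end{aligned}
\end{equation}
Fix $Q$ so that the coefficient of $\mathcal F$ is negative. Then fix $\epsilon_0\le1/4$ so that the coefficient of $\mathcal E$ is at most $-1$ whenever $\epsilon\le\epsilon_0$. For $B\ge16$ and $0<c_1\le1$, take
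\[
\epsilon=\epsilon_0\frac{\log\log B}{\log B},\qquad\kappa=\frac{c_1\epsilon}B=c_1\epsilon_0\kappa_B.
\]
Then $B\kappa/\epsilon=c_1$, and
\[
B\kappa^{1-\epsilon}=(c_1\epsilon)^{1-\epsilon}(\log B)^{\epsilon_0}
\le c_1^{3/4}\frac{(\log\log B)^{3/4}}{(\log B)^{1/2}}\le c_1^{3/4}.
\]
A small absolute $c_1$ therefore makes the coefficient of $\mathcal D$ negative and ensures $Q\kappa\le1/100$. The left side of \eqref{total} is then at most $-\mathcal E+O(1)$.

Finally, integrate Lemma \ref{lem:link} against $\sigma^{-\epsilon}$ over $\sigma\ge1/T_{\max}$, where $T_{\max}=\max_jT_j$. Its error term is integrable. So a fixed positive combination of the left sides of \eqref{total}, with $\sigma_0=T_j/T_{\max}$ for source $j$, is bounded below. Hence every $\mathcal E_j$ is $O(1)$, and Lemma \ref{lem:conv} gives our main sufficient condition.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Assume (A1) and (A2) with $B\ge16$, on any topology and with any delays. Suppose that a solution satisfies, for all $j$ and all large $t$,
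\begin{equation}\label{main}
i_j(w_j(t))\le c\,\frac{\log\log B}{B\log B}.
\end{equation}
In the product model, suppose also that $d_j(w_j(t))\ge1/8$ for all $j$ and all large $t$. Then the solution converges to the unique equilibrium.
\end{theorem}

\section{Edge Routers Feeding Core Routers: A Periodic Solution}
We now show that the order in \eqref{main} is optimal. We first design periodic waveforms and then build a network that follows them exactly. We return to the original units, and the auxiliary symbols of Sections III--V are given new meanings. Functions of time are $2\pi$-periodic, and a bar denotes the mean over $t$.

\subsection{Waveforms}
Let $k>0$ be small. A \emph{waveform} consists of a smooth function $G>0$ of mean one and a delay $T>0$. Let $z$ be the mean-zero solution of $T\dot z(t)=k(1-G(t-T))$. Later $G$ will be a relative loss rate, and $z/B$ the relative change in the window that it causes. Put
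\[
u=z-\log G,\qquad\phi(h)=\overline{G(t)(u(t)-u(t-h))}.
\]
Then
\begin{equation}\label{phi}
\phi(h)=\frac kT\int_T^{T+h}\big(1-\overline{G(t)G(t-s)}\big)ds-I(h),\qquad
I(h)=\overline{G(t)\log\frac{G(t)}{G(t-h)}}\ge0.
\end{equation}

\begin{lemma}\label{lem:wave}
For every sufficiently small $k$ there are an integer $n=4^J$ and waveforms $(G_j,T_j)$ with weights $\mu_j>0$, $0\le j\le J$, such that
\[
\Phi(h):=\sum_j\mu_j\phi_j(h)\ge ch^2\qquad(|h|\le\pi).
\]
Moreover, $1/k\le n\le\exp(Ck^{-1}\log(1/k))$ and $1/2\le G_j\le Cn$. The $C^r$ norms of $G_j$ and $z_j$ are at most $n^{C_r}$, where $C_r$ depends only on $r$. Finally, $c\le\mu_0\le\sum_j\mu_j\le C$ and $\phi_0'(0)=k/(8\pi)$.
\end{lemma}
\begin{proof}
Let $\eta=c_0k$, with a small absolute $c_0$ fixed below. Put $J=\lceil8\eta^{-1}\log(1/k)\rceil$ and $A=(1+\eta)^J$. Then $k^{-4}\le A\le ek^{-8}$. As $k\to0$ we therefore have $A=n^{o(1)}$ and $k^{-1}\log n=o(A)$.

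\emph{Sinusoids.} For $0\le j<J$, take $G_j=1+\frac12\cos2^jt$ and $T_j=\pi2^{-j}$. By \eqref{phi} and $\log x\le x-1$,
\[
\phi_j(h)=\frac k{8\pi}\sin2^jh-I_j(h),\qquad0\le I_j(h)\le\tfrac12(1-\cos2^jh).
\]
So $\psi_j=8\pi k^{-1}2^{-j}\phi_j$ satisfies $|\psi_j(h)-h|\le Ck^{-1}2^jh^2$ and $|\psi_j|\le Ck^{-1}2^{-j}$. Take $\mu_j=8\pi c_0(1+\eta)^j2^{-j}$, and put
\[
\Xi(h)=h+\sum_{j<J}\mu_j\phi_j(h)=h+\sum_{j<J}\eta(1+\eta)^j\psi_j(h).
\]
For an integer $0\le\nu\le J$, use the first bound on $\psi_j$ when $j<\nu$ and the second when $j\ge\nu$. If $c_0$ is small enough, this gives
\[
|\Xi(h)-(1+\eta)^\nu h|\le\tfrac1{20}(1+\eta)^\nu\big(2^\nu h^2+2^{-\nu}\mathbf 1_{\nu<J}\big).
\]
We take in turn $\nu=0$, $\nu=J$, and, when $h\ge2^{-J}$, a $\nu$ with $1\le2^\nu h\le4$. For $|h|\le\pi$ we obtain
\begin{equation}\label{Xi}
|\Xi(h)-h|\le1,\qquad|\Xi(h)-Ah|\le\tfrac1{20}A\sqrt n\,h^2,\qquad\Xi(h)\ge h/2\ \text{ if }h\ge0.
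\end{equation}

\emph{One spike.} Let $g$ be the probability density proportional to $\exp(-1/(1-4t^2))$ on $(-\frac12,\frac12)$. Take $G_J(t)=\frac12+\pi ng(nt)$ for $|t|\le\pi$. Its autocorrelation is $\frac34+\frac14\varrho(s)$, where $\varrho(s)=2\pi n(g*g)(ns)$ for $|s|\le\pi$. On this period, $\varrho$ is even, has mass $2\pi$, and is supported on $[-1/n,1/n]$. It is log-concave there, since convolution preserves log-concavity \cite{Prekopa}.

Choose $T=T_J\in(0,1/n)$ with $\varrho(T)=A$. As $A=o(n)$, we have $nT\to1$. Take $\mu_J=4T/k$. For $0<x\le Cn$ we have $x\log x-x+1\le C(\log n)(\sqrt x-1)^2$. Since $\sqrt g$ is smooth, it follows that $I_J(h)\le C(\log n)\min(1,n^2h^2)$. Therefore, uniformly in $|h|\le\pi$,
\begin{equation}\label{Phi}
\Phi(h)=\Xi(h)-\int_T^{T+h}\varrho-o(A)\min(1/n,nh^2).
\end{equation}
Log-concavity, $\varrho(0)\ge eA$ and $T\le1/n$ give
\[
\varrho(T+s)\le Ae^{-ns}\quad(0\le s\le\pi),\qquad
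\varrho(T+s)\ge Ae^{-ns}\quad(-T\le s\le0).
\]
We now apply \eqref{Xi} and \eqref{Phi} in three ranges.
\begin{itemize}
\item For $-T\le h\le n^{-3/4}$, we have $Ah-\int_T^{T+h}\varrho\ge A\int_0^h(1-e^{-ns})\,ds\ge cA\min(|h|,nh^2)$. The other terms are $o(A)\min(|h|,nh^2)$, so $\Phi(h)\ge ch^2$.
\item For $n^{-3/4}\le h\le\pi$, we have $\Phi(h)\ge h/2-CA/n\ge h/4$.
\item For $-\pi\le h\le-T$, the integral $\int_{T+h}^T\varrho$ is at least $\pi-o(1)$, and it is at least $2\pi-o(1)$ if $h\le-2T$. So $\Phi(h)\ge\pi-1-o(1)$.
\end{itemize}
The remaining assertions are immediate from the formulas.
\end{proof}

For large $B$, set
\[
k=C_*\frac{\log\log B}{\log B},\qquad\kappa=\frac kB,\qquad\zeta=B^{-1/13},\qquad q_*=2\kappa^2.
\]
Write $\mathcal O(x)$ for a function whose $C^r$ norm is at most $n^{C_r}x$ for each fixed $r$. Only a fixed finite number of such estimates and derivatives will be used. Since $n\le B^{C/C_*}$, we can fix the absolute constant $C_*$ so large that every resulting quantity $n^C\zeta$ tends to zero as $B\to\infty$.

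All links will have the law $p_l=(y_l/C_l)^B$, and all forward delays will be zero. Let $\chi=1$ in the product model and $\chi=0$ in the additive model. If $q(t)$ denotes the loss probability of the packets \emph{sent} at time $t$, the source equation is
\begin{equation}\label{sent}
T\dot W/w=i(W)-\big(\chi i(W)+d(W)\big)q,\qquad W(t)=w(t+T).
\end{equation}

\subsection{Edge routers}
A \emph{slow source} of type $j$ uses Scalable TCP with $i=\kappa$, $d=w/8$ and RTT $T_j$. We prescribe its window to be $4n^2\kappa^{-1}(1+z_j/B)$. Solving \eqref{sent} for $q$ shows that it needs the loss probability
\[
q^S_j=q_*n^{-2}\tilde G_j,\qquad\text{where }\tilde G_j=G_j+\mathcal O(1/B).
\]

A \emph{cell} of type $j$ is one edge link, shared by some slow sources of type $j$ and two equally large groups of \emph{fast sources}. The slow sources use no other link. The fast sources have RTT $\kappa$ and prescribed windows $\kappa^{-1}(1+\zeta^2v_j^\pm(t))$, with one sign for each group. The total rates of the three groups have the form
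\[
X_j(1+z_j/B),\qquad\delta_jX_j(1+\zeta^2v_j^+),\qquad\delta_jX_j(1+\zeta^2v_j^-).
\]
We choose the integer group sizes so that $\zeta^{10}\le\delta_j\le2\zeta^{10}$, and we define
\begin{equation}\label{vpm}
v_j^\pm=\pm\cos t+\frac{(1+2\delta_j)(\tilde G_j^{1/B}-1)-z_j/B}{2\delta_j\zeta^2}
=\pm\cos t-\frac{u_j+\mathcal O(\zeta^{10})}{2B\delta_j\zeta^2}.
\end{equation}
In particular, $v_j^\pm=\pm\cos t+\mathcal O(\zeta)$. The load of the edge link is then exactly $X_j(1+2\delta_j)\tilde G_j^{1/B}$. A suitable capacity makes its drop probability exactly $q_j^S$. So the slow sources satisfy their equations.

If a fast source used TCP Reno, with $i=1/w$ and $d=w/2$, then by \eqref{sent} it would need the loss probability
\begin{equation}\label{qR}
q_j^{R\pm}=\frac{1/W-\kappa\dot W/w}{\chi/W+W/2}=q_*\big(1\pm\zeta^2(\sin t-2\cos t)+\mathcal O(\zeta^3)\big).
\end{equation}
Let $q_*K_j^\pm$ be the price corresponding to $q_j^{R\pm}$ minus the price corresponding to $q_j^S$. This is the price that the core should supply. We have
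\begin{equation}\label{K}
K_j^\pm=1-n^{-2}G_j+\mathcal O(\zeta^2),\qquad\tfrac12\le K_j^\pm\le2.
\end{equation}

\subsection{Core routers}
The load of each core link will be approximately proportional to a reflected time shift of
\[
Y(h)=\sum_{j,\pm}\mu_j\delta_j\,\overline{K_j^\pm(t)\big(1+\zeta^2v_j^\pm(t-h)\big)}.
\]
By \eqref{vpm} and \eqref{K},
\[
Y(0)-Y(h)=\frac1{n^2B}\sum_j\mu_j\tilde\phi_j(h),\qquad\tilde\phi_j=\phi_j+\mathcal O(\zeta),\qquad\tilde\phi_j(0)=0.
\]
Indeed, the constant term in \eqref{K} contributes nothing, and the error term contributes $\mathcal O(\zeta^{14})=\mathcal O(\zeta/B)$. In the term containing $G_j$, the two cosines cancel.

The functions $\tilde\phi_j$ do not depend on the weights. Lemma \ref{lem:wave} gives $\Phi'(0)=0$ and $\phi_0'(0)=k/(8\pi)$. We can therefore change $\mu_0$ by $\mathcal O(\zeta)$ so that $Y'(0)=0$ exactly, and we do so. Then $\sum_j\mu_j\tilde\phi_j$ differs from the original $\Phi$ by at most $n^C\zeta h^2$. Since $Y(0)$ is of order $\zeta^{10}$, we get
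\[
\exp(-n^{C}\zeta^{-10}h^2)\le\big(Y(h)/Y(0)\big)^B\le\exp(-n^{-C}\zeta^{-10}h^2)\qquad(|h|\le\pi).
\]
Let $\varpi$ be the multiple of $Y^B$ that has integral one over a period. These bounds give $\int_{-\pi}^\pi|h|\varpi(h)\,dh\le n^C\zeta^5$. Hence
\begin{equation}\label{conv}
\int_{-\pi}^\pi K_j^\pm(t+h)\varpi(h)\,dh=K_j^\pm(t)+\mathcal O(\zeta^5).
\end{equation}

Now keep $B$ fixed and let $N$ be a large integer. Call the $N$ multiples of $2\pi/N$ in $[0,2\pi)$ \emph{phases}. For each type $j$ and phase $a$, take $N\lfloor N\mu_j/X_j\rfloor$ cells, with their windows evaluated at $t+a$. For each phase $a'$, take $N$ core links indexed by $\mathbb Z/N\mathbb Z$.

Number the fast sources with a given label $(j,\pm,a)$ consecutively. Their count is a multiple of $N$. In addition to its edge link, source number $\nu$ uses the links
\[
\nu+1,\ \dots,\ \nu+\lfloor NK_j^\pm(a-a')/2\rfloor\pmod N
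\]
of each phase $a'$. Every core link of phase $a'$ thus carries the fraction $\lfloor NK_j^\pm(a-a')/2\rfloor/N$ of these sources.

By convergence of Riemann sums, the load of such a link is $\frac12N^3(Y(-t-a')+o(1))$ as $N\to\infty$. This and the following limits hold in $C^5$, uniformly in the phases. Choose the common capacity of the core links so that the drop probability is $4\pi q_*N^{-2}(\varpi(-t-a')+o(1))$. The price then has the same form in both models. The total core price of a source with label $(j,\pm,a)$ is therefore
\[
q_*\frac{2\pi}N\sum_{a'}K_j^\pm(a-a')\varpi(-t-a')+o(1)
=q_*\int_{-\pi}^\pi K_j^\pm(t+a+h)\varpi(h)\,dh+o(1).
\]
Fix $N$ sufficiently large. By \eqref{conv}, after undoing its phase shift, each fast source sees a loss probability $q$ that is close to its target $q^R$ in \eqref{qR}:
\begin{equation}\label{residual}
\|q-q^R\|_{C^5}\le n^C\zeta^5q_*=o(\zeta^4q_*).
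\end{equation}
Here and below, $o(\cdot)$ refers to $B\to\infty$.

\subsection{Window functions of the fast sources}
We remove the error \eqref{residual} by a small change to Reno, made separately for each fast source. The function $v(t+\kappa)$, where $v=v_j^\pm$, equals $\pm\cos t+\mathcal O(\zeta)$. It therefore has exactly two critical points, both nondegenerate, and we can write
\[
v(t+\kappa)=a_0\pm a_1\cos\alpha(t).
\]
Here $a_0\to0$, $a_1\to1$, and $\alpha$ is a circle diffeomorphism with $\alpha(t)-t\to0$ in $C^6$. To see this, normalize the function to $\tilde v=\cos t+\mathcal O(\zeta)$ with range $[-1,1]$, and solve $\cos\alpha=\tilde v$. Near the maximum $t_0$, use $\sin(\alpha/2)=(t-t_0)\sqrt{(1-\tilde v)/(2(t-t_0)^2)}$ and Taylor's formula. The minimum is treated in the same way.

Every periodic $C^5$ function of $\alpha$ has a decomposition
\[
F=F_0(\cos\alpha)+F_1(\cos\alpha)\sin\alpha,\qquad\|F_0\|_{C^1}+\|F_1\|_{C^1}\le C\|F\|_{C^5}.
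\]
Indeed, its $\nu$th Fourier coefficients are at most $C\nu^{-5}\|F\|_{C^5}$, while $\cos\nu\alpha$ and $\sin\nu\alpha/\sin\alpha$ are polynomials in $\cos\alpha$ with $C^1[-1,1]$ norms at most $C\nu^3$.

Apply this to $q$ and $q^R$. By \eqref{qR}, $q_0^R=q_*(1+o(1))$ and $q^R_1=\pm q_*\zeta^2(1+o(1))$ in $C^1$. Put $\mathsf a=q_1^R/q_1$ and $\mathsf b=q_0^R-\mathsf aq_0$. Then
\begin{equation}\label{fit}
q^R=\mathsf a\,q+\mathsf b.
\end{equation}
By \eqref{residual}, both $\mathsf a-1$ and $\mathsf b/q_*$ are $o(\zeta^2)$ in $C^1[-1,1]$.

Since $W=\kappa^{-1}(1+\zeta^2(a_0\pm a_1\cos\alpha))$, we may regard $\mathsf a$ and $\mathsf b$ as functions of $W$. Then $W\mathsf a'(W)=o(1)$ and $W\mathsf b'(W)=o(q_*)$. On the range of $W$, define
\[
i(W)=\frac1W-\Big(\frac\chi W+\frac W2\Big)\mathsf b(W),\qquad
d(W)=\Big(\frac\chi W+\frac W2\Big)\mathsf a(W)-\chi\,i(W).
\]
By \eqref{qR} and \eqref{fit}, equation \eqref{sent} now holds exactly.

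Since $q_*W^2\to2$, we have $i=(1+o(1))/W$ and $d=(1+o(1))W/2$. Likewise $Wi'/i=-1+o(1)$ and $Wd'/d=1+o(1)$. Extend $i(w)$ and $d(w)/w$ continuously by constants on both sides of the range of $W$. Then (A1) holds with $\beta=1/3$, and $i\le2\kappa$ everywhere.

All the prescribed windows now solve the model. Along this solution the loss probabilities are at most $2q_*$ and the decrements are at least $1/(3\kappa)$. We have proved the following result.

\begin{theorem}\label{thm:cycle}
There are absolute constants $C$ and $B_0$ such that, for every $B\ge B_0$ and in either model, some finite network has the following properties. Every link has the law $p_l=(y_l/C_l)^B$. Every source satisfies (A1) and
\[
i_j(w)\le C\,\frac{\log\log B}{B\log B}\qquad\text{for all }w>0.
\]
The network has a nonconstant periodic solution along which $p_l\le1/2$ and $d_j(w_j)\ge1$ for all $l$ and $j$.
\end{theorem}

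\section{Design Guidelines for Multiple TCP Variants}
Theorems \ref{thm:equal} and \ref{thm:main} constrain each source separately, so different variants may share a network. Table \ref{tab} lists the conditions.

\begin{table}[h]
\centering
\caption{Sufficient conditions. The last two columns assume (A1) and (A2). In the product model, the last column also requires $d_j(w_j(t))\ge1/8$ eventually.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Variant & Local stability \cite{PR} & Convergence, equal RTTs & Convergence, any RTTs\\
\hline
TCP Reno & $1/w_j^*<\pi/(2B)$ & $\limsup 1/w_j<1/(2eB)$ & $\limsup 1/w_j<c\kappa_B$\\
Compound TCP & $\alpha(w_j^*)^{k-1}<\pi/(2B)$ & $\limsup\alpha w_j^{k-1}<1/(2eB)$ & $\limsup\alpha w_j^{k-1}<c\kappa_B$\\
Scalable TCP & $a<\pi/(2B)$ & $a<1/(2eB)$ & $a\le c\kappa_B$\\
\hline
\end{tabular}
\end{table}

For Scalable TCP, \eqref{main} is a condition on the protocol parameter $a$. The increments of Reno and Compound TCP are unbounded at small windows, so for them it is a condition on the solution. A designer can enforce it by replacing $i_j$ with $\min(i_j,c\kappa_B)$, which preserves (A1) and requires knowledge of $B$ only. With this cap, and under (A2), every solution of the additive model converges. In the product model with the default decrease factors, so does every solution whose windows eventually stay at one packet or more.

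A constant safety factor in \eqref{local} cannot replace this cap. The networks of Theorem \ref{thm:cycle} satisfy \eqref{local} at every window size, with a margin that tends to infinity with $B$, and they still have periodic solutions.

\section{Contributions}
For sources satisfying (A1) and links satisfying (A2), we showed that the largest increment bound that guarantees convergence on all topologies and with all delays has order $\log\log B/(B\log B)$. This concerns all solutions of the additive model, and those solutions of the product model whose decrements eventually stay at or above $1/8$. With equal RTTs, a bound of order $1/B$ suffices in both models.

\subsection{Avenues for further research}
Our proof gives a very small constant in \eqref{main}, and a sharper one would be needed for parameter tuning. The networks of Theorem \ref{thm:cycle} are large, have long routes and widely spread RTTs, and use perturbed Reno sources. We do not know whether such oscillations occur with short routes or with unmodified variants only. Intermediate buffers, and the product model with arbitrary delays and vanishing decrements, also remain to be studied.

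\appendix
We check the assumptions for the standard sources and links.

\emph{(a) TCP Reno, Compound TCP and Scalable TCP.} All three have $i(w)=\alpha w^{k-1}$ and $d(w)=\beta w$. Reno has $(\alpha,k,\beta)=(1,0,\frac12)$. The default values for Compound TCP are $(\frac18,\frac34,\frac12)$, and Scalable TCP has $(a,1,\frac18)$. Since $0\le k\le1$, the increment is nonincreasing and $w^3i/d=(\alpha/\beta)w^{k+1}$ is increasing. So (A1) holds, and $d(w)\ge1/8$ for $w\ge1$. Capping $i$ at $\kappa$ replaces $w^3i/d$ by its minimum with $\kappa w^2/\beta$, which is again increasing.

\emph{(b) The $M/M/1/B_l$ queue in the product model.} With $x=y/C_l$, we have $p_l=x^{B_l}/(1+x+\dots+x^{B_l})$. Hence $f_l=\log(1+g)$, where $g=1/(x^{-1}+\dots+x^{-B_l})$. The function $g$ is increasing with elasticity at most $B_l$. The function $\log(1+g)$ has elasticity at most one in $g$. So (A2) holds.

\emph{(c) The power law $p_l=(y/C_l)^{B_l}$.} In the additive model the elasticity is $B_l$. In the product model it is $B_lp_l/((1-p_l)f_l)\le B_l/(1-p_l)$, which is at most $2B_l$ when $p_l\le1/2$. Since $\kappa_{2B}\ge\kappa_B/3$ for $B\ge16$, replacing $B$ by $2B$ changes only the constant in \eqref{main}.
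\end{document}
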